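\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{Stable finite time blow-up in the second order\\ ensemble Langevin method}
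\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second order ensemble Langevin method of Liu, Stuart and Wang preconditions underdamped Langevin dynamics by the covariance of the positions. Convergence of its mean field model to equilibrium was left open. We show that the model need not even have global solutions. In every dimension $N\ge2$ we construct a smooth potential, with Hessian everywhere as close to the identity as desired, for which the covariance becomes infinite in finite time. One potential serves for all values of the damping. The initial laws that blow up contain a set which is open in the Wasserstein metric and dense in total variation. For the same target, the interacting particle system with at least $N+2$ particles explodes with positive probability from every nondegenerate initial ensemble. The cause is the work done by the time-dependent mass matrix, and an affine invariant term that cancels this work restores global existence of the mean field model.
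\end{abstract}

\noindent\textbf{Keywords.} Sampling; ensemble method; second order Langevin equation; mean field models; nonlinear Fokker-Planck equation; self-similar blow-up; parametric resonance.

\smallskip
\noindent\textbf{AMS subject classifications.} 35B44; 35Q84; 60H10; 65C35.

\section{Introduction}

\subsection{Set-Up}

Suppose that samples are required from a density $\pi(q)\propto\exp(-\Phi(q))$ on $\R^N$. For this purpose Liu, Stuart and Wang \cite{LSW} proposed the mean field dynamics
\begin{equation}\label{mf}
\begin{aligned}
\dd q&=p\,\dd t\,,\\
\dd p&=-\cC_q(\rho_t)D\Phi(q)\,\dd t-\gamma p\,\dd t+\sqrt{2\gamma\,\cC_q(\rho_t)}\,\dd W\,.
\end{aligned}
\end{equation}
Here $D$ is the gradient, $\gamma>0$ is the damping, $\rho_t$ is the law of $(q,p)$, and $\cC_q(\rho_t)$ is the covariance of $q$. The law solves a nonlinear kinetic Fokker-Planck equation, for which the Gibbs measure $\Pi=\pi\otimes\mathsf N(0,\operatorname{Cov}\pi)$ is stationary. The corresponding system for an ensemble $Z=\{(q^{(i)},p^{(i)})\}_{i=1}^I$ is
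\begin{equation}\label{ps}
\begin{aligned}
\dd q^{(i)}&=p^{(i)}\dd t\,,\\
\dd p^{(i)}&=-C_q(Z)D\Phi(q^{(i)})\,\dd t-\gamma p^{(i)}\dd t+\sqrt{2\gamma\,C_q(Z)}\,\dd W^{(i)}\,.
\end{aligned}
\end{equation}
In \eqref{ps}, $C_q(Z)$ is the empirical covariance, its square root is the $N\times I$ matrix $I^{-1/2}(q^{(1)}-\bar q,\dots,q^{(I)}-\bar q)$, and the $W^{(i)}$ are independent Brownian motions in $\R^I$.

Both systems are affine invariant. For Gaussian targets it is shown in \cite{LSW} that the mean and covariance under \eqref{mf} converge locally, at a rate that does not depend on the target. Convergence to equilibrium for the Fokker-Planck equation is the first open problem in the conclusions of that paper. One would expect a positive answer at least for strongly convex $\Phi$ with bounded Hessian, perhaps after increasing $\gamma$. We prove that the answer is negative in that class, for every $\gamma$.

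The notion of solution is the usual one. Let $\mathcal P_2$ be the set of probability measures on $\R^{2N}$ with finite second moment, with the Wasserstein metric $W_2$. On this space $\cC_q$ is Lipschitz on bounded sets and $\sqrt{\cC_q}$ is Lipschitz \cite[Lemma 2]{Vaes}. Hence, if $D\Phi$ is Lipschitz and $\rho_0\in\mathcal P_2$, Picard iteration gives a unique strong solution of \eqref{mf}, continuous in mean square, on a maximal interval $[0,t_*)$. Likewise \eqref{ps} has a unique solution up to an explosion time, also written $t_*$. In both cases Gronwall's inequality shows that the solution continues for as long as the position covariance stays bounded.

\subsection{Literature Review}

Affine invariant ensemble samplers go back to \cite{GW}, and ensemble preconditioning of Langevin dynamics to \cite{LMW,GHLS,GNR}. The first order counterpart of \eqref{mf} is now well understood. It is globally well posed and is the limit of its particle approximation \cite{Vaes}. If $D\Phi$ is Lipschitz and $\pi$ satisfies a log-Sobolev inequality, it converges exponentially from every initial law of finite relative entropy \cite{TC1}. The first order particle system, with the finite ensemble correction of \cite{GNR}, is geometrically ergodic for $I\ge N+2$ when $\Phi$ has bounded Hessian and is strongly convex at infinity \cite{TC2}. An ergodicity result for a kinetic variant is mentioned in \cite[Section 1.2]{TC1}; our results concern \eqref{ps} as written in \cite{LSW}, with no correction term.

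Underdamped Langevin dynamics with a fixed mass matrix also converges exponentially \cite{Villani}, at rates whose sharp order is known for convex potentials \cite{CLW,Lu}. So on the targets that we construct, preconditioning alone and momentum alone both give convergent samplers. It is their combination in \eqref{mf} that fails.

The closest negative results known to us are of two kinds. Ensemble methods can diverge in discrete time: see \cite{KMT} for the ensemble Kalman filter and \cite{TC2} for the Euler-Maruyama discretization of first order ensemble Langevin dynamics. In continuous time, \cite{MP} disproves convergence of mean field Langevin descent-ascent by showing that a concentrated law follows a stable limit cycle of an ODE. We also let concentrated laws follow a stable ODE orbit. Our orbit reaches infinity in finite time, and this brings a further difficulty: the tails created by the noise could grow faster than the orbit and take over the covariance.

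Several classical ideas enter the proof. Littlewood \cite{Lit} obtained unbounded motions of a forced oscillator by adapting the potential to a resonant orbit. We find our orbit by the subharmonic Melnikov method \cite[Section 4.6]{GH}. We stabilize it by changing the Hessian along the orbit, in the spirit of Franks' lemma \cite{Franks}, and by Krein's signature argument \cite{YS}. One nonresonance condition comes from a lattice point argument in the style of Jarn\'ik \cite{Jarnik}. The versions of these tools that we need are proved below.

\subsection{Our Contributions}

\begin{enumerate}
\item We construct strongly log-concave targets, with condition number arbitrarily close to one, for which \eqref{mf} blows up in finite time at every damping.
\item We show that the blow-up is stable under all small Wasserstein perturbations of the initial law, that it can be triggered by moving an arbitrarily small fraction of the mass, and that the covariance grows like $(t_*-t)^{-2}$.
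\item We show that \eqref{ps} explodes with positive probability from every nondegenerate ensemble of size $I\ge N+2$. It therefore has no stationary distribution on such ensembles.
\item We give an affine invariant modification of \eqref{mf}, with the same Gibbs measure, whose solutions are global.
\end{enumerate}

Section \ref{s:main} states the main theorems. Section \ref{s:profile} constructs a stable self-similar solution for four point masses in the plane, and Section \ref{s:target} turns it into a target on which the sampler blows up. Section \ref{s:fix} describes the modified dynamics, and Section \ref{s:conc} contains concluding remarks. All proofs are collected in the appendix, Section \ref{s:app}.

\section{Blow-Up for Nearly Gaussian Targets}\label{s:main}

We write $|\cdot|$ for Euclidean and operator norms. The following two theorems are proved in Subsection \ref{p:main}.

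\begin{theorem}\label{t:main}
Let $N\ge2$ and $\eta\in(0,\frac12)$. There are a constant $K$ and a potential $\Phi\in C^\infty(\R^N)$, satisfying
\begin{equation}\label{hess}
(1-\eta)I_N\le D^2\Phi\le(1+\eta)I_N\ \text{ on }\R^N,\qquad \Phi(q)=\tfrac12|q|^2\ \text{ for }|q|\le1/\eta\,,
\end{equation}
with the following property. For every $\gamma>0$, $\bar t>0$ and $\alpha\in(0,1)$ there is a set $\cO\subset\mathcal P_2$, open for $W_2$ and dense for the total variation distance, such that:
\begin{enumerate}[(a)]
\item If $\rho_0\in\cO$, then the solution of \eqref{mf} has $t_*<\bar t$ and
\begin{equation}\label{rate}
\frac{K^{-1}}{(t_*-t)^2}\le|\cC_q(\rho_t)|\le\frac{K}{(t_*-t)^2}\,,\qquad 0\le t<t_*\,.
\end{equation}
Moreover $|q(t)|\to\infty$ as $t\uparrow t_*$ with positive probability.
\item If an initial ensemble, of any size, has empirical measure in $\cO$, then with probability at least $1-\alpha$ the solution of \eqref{ps} has $t_*<\bar t$ and $C_q(Z)$ obeys \eqref{rate}.
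\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:ps}
Let $\Phi$ be the potential of Theorem \ref{t:main}, and let $\gamma>0$, $\bar t>0$ and $I\ge N+2$. From every initial ensemble with invertible $C_q(Z)$, the system \eqref{ps} explodes before time $\bar t$ with positive probability. In particular, no invariant probability measure of \eqref{ps} gives positive mass to such ensembles.
\end{theorem}

\begin{remark}
In part (a) a positive amount of mass reaches infinity, so $\rho_t$ has no weakly continuous extension to $t_*$ as a probability measure. The set $\cO$ contains smooth positive densities of finite relative entropy. Examples are $(1-w)\Pi+w\rho'$, where $w\in(0,1]$ is arbitrary and $\rho'$ is a suitable mixture of four Gaussians.
\end{remark}

\begin{remark}
The target is the posterior of a Bayesian inverse problem of the form considered in \cite{LSW}. Take the prior $\mathsf N(0,2I_N)$, unit noise variance, datum $0$, and the smooth Lipschitz forward map $\mathcal G(q)=(1+2\Phi(q)-\frac12|q|^2)^{1/2}$.
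\end{remark}

\begin{remark}\label{r:gauss}
Blow-up requires a departure from the Gaussian at arbitrarily large scales. Suppose that $D\Phi(q)=q+b(q)$ with $b$ bounded, and let $\cC_p$ be the covariance of $p$. Then $\mathcal E=\frac12\Tr\cC_p+\frac14\Tr\cC_q^2$ satisfies
\[
\dot{\mathcal E}=-\E\bigl[(p-\E p)\cdot\cC_q\,b(q)\bigr]-\gamma\Tr\cC_p+\gamma\Tr\cC_q\le \mathrm{const}\,(1+\mathcal E)\,,
\]
so solutions of \eqref{mf} are global. In particular Theorem \ref{t:main} is false for $\eta=0$.
\end{remark}

\section{A Stable Self-Similar Solution}\label{s:profile}

An ensemble of large diameter oscillates at a frequency proportional to that diameter, so damping and noise have little effect during one oscillation. In this section we drop both and work in the plane, with a potential $U$.

\subsection{The Reduced Equations}

Put mass $w/4$ at each of four points $v^0,\dots,v^3$ and mass $1-w$ at the origin, where $0<w\le1$. After a constant rescaling of time, the equations of motion are
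\begin{equation}\label{four}
\ddot v^m=-c_w(v)DU(v^m)\,,\qquad c_w(v)=\frac12\sum_m v^m\otimes v^m-\frac w8\Bigl(\sum_m v^m\Bigr)\otimes\Bigl(\sum_m v^m\Bigr)\,.
\end{equation}
Let $J$ be the rotation by $\pi/2$. We use potentials $U\in C^\infty(\R^2\setminus\{0\})$ such that
\begin{equation}\label{sym}
U(Jx)=U(x)\,,\qquad U(Sx)=\Lambda^2U(x)\,,\qquad S=\Lambda R\,,
\end{equation}
for some $\Lambda>1$ and some rotation $R$. Then $DU(Sx)=S\,DU(x)$, and $DU$ is globally Lipschitz if we set $DU(0)=0$. The square $v^m=J^ma$ solves \eqref{four} exactly when
\begin{equation}\label{one}
\ddot a=-|a|^2DU(a)\,.
\end{equation}
Let $\Sigma=\operatorname{diag}(S,\Lambda S)$ act on pairs of position and velocity. We call a nonvanishing solution of \eqref{one} \emph{self-similar with data $(S,T)$} if $(a,\dot a)(T)=\Sigma(a,\dot a)(0)$. Since $Sa(\Lambda t)$ also solves \eqref{one}, we then have $a(T+t)=Sa(\Lambda t)$. Thus $a$ tends to $0$ as $t\to-\infty$ and reaches infinity at time $T\Lambda/(\Lambda-1)$.

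Given such a solution, put $r=|a|$, $A^m=(J^ma(0),J^m\dot a(0))\in\R^4$ and $A=(A^0,\dots,A^3)$. Two objects describe its stability. The first is the derivative $M$, at $A$, of the map $V(0)\mapsto\Sigma^{-1}V(T)$, where $V=(v^m,\dot v^m)_m$ solves \eqref{four}. The second concerns a test particle which feels the covariance of the square and a potential $k$ times as stiff:
\begin{equation}\label{test}
\ddot x=-k\,r(t)^2DU(x)\,,\qquad \cT_k:(x,\dot x)(0)\mapsto\Sigma^{-1}(x,\dot x)(T)\,.
\end{equation}
Each $A^m$ is a fixed point of $\cT_1$.

\subsection{Growth Through Resonance}

For $U=\frac12|x|^2$, equation \eqref{one} conserves
\[
E=\tfrac12|\dot a|^2+\tfrac14|a|^4\,,\qquad L=Ja\cdot\dot a\,.
\]
For $\ell>1$ let $a_0$ be the solution with $a_0(0)=(1,0)$ and $\dot a_0(0)=(0,\ell)$. Its radius $r_0$ is periodic. Write $T_r(\ell)$ for the period and $\Theta(\ell)$ for the angle swept in one period. We also need Hill's equation
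\begin{equation}\label{hill}
\ddot\chi=-k\,r_0(t)^2\chi\,.
\end{equation}
The following is proved in Subsection \ref{p:closed}.

\begin{proposition}\label{closed}
There are $\ell>1$ and an integer $l\ge1$ such that, with $T_0=lT_r$:
\begin{enumerate}[(a)]
\item $l\Theta\in2\pi\Z$, so that $a_0$ is $T_0$-periodic; moreover $\Theta\in(\pi/2,\pi)$ and $\Theta'(\ell)\neq0$;
\item for $k=3$, the monodromy matrix of \eqref{hill} over $[0,T_0]$ has non-real eigenvalues;
\item there are numbers $k_*$ arbitrarily close to $1$ such that, for both $k=k_*$ and $k=1/k_*$, this monodromy matrix is conjugate to an irrational rotation.
\end{enumerate}
\end{proposition}

We fix this closed orbit. In polar coordinates $(|x|,\theta)$, consider the spiral perturbation
\begin{equation}\label{spiral}
U_\varepsilon(x)=\tfrac12|x|^2+\varepsilon\Psi(x)\,,\qquad \Psi(x)=|x|^2\cos\bigl(n\theta+\beta\log|x|+\psi_0\bigr)\,,\qquad n=4l\,.
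\end{equation}
It makes the orbit grow, as we show in Subsection \ref{p:grow}.

\begin{proposition}\label{grow}
There are $\beta>0$, $\psi_0\in\R$ and $g_0>0$ such that, for small $\varepsilon>0$, equation \eqref{one} with $U=U_\varepsilon$ has a self-similar solution $a$ with data $(S,T)$, and $U_\varepsilon$ satisfies \eqref{sym}. The triple $(a,S,T)$ depends smoothly on $\varepsilon$, reduces to $(a_0,I_2,T_0)$ at $\varepsilon=0$, and has $\Lambda=1+g_0\varepsilon+O(\varepsilon^2)$.
\end{proposition}

\subsection{Stability and Detuning}

We next alter $U_\varepsilon$ in thin tubes around the orbit, changing the Hessian on the orbit but not the gradient. The result is proved in Subsection \ref{p:stable}.

\begin{proposition}\label{stable}
For small $\varepsilon>0$ there is a potential $U$ satisfying \eqref{sym}, with
\[
|D^2U-I_2|=O(\sqrt\varepsilon)\ \text{ uniformly},\qquad |DU(x)-DU_\varepsilon(x)|\le\varepsilon^2|x|\,,
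\]
for which the curve $a$ of Proposition \ref{grow} still solves \eqref{one}, and:
\begin{enumerate}[(a)]
\item each derivative $D\cT_1(A^m)$ has spectral radius less than $1$;
\item $M$ does not depend on $w$. It has the simple eigenvalue $\Lambda$, whose eigenvector is the vector field of \eqref{four} at $A$, and its other eigenvalues lie in the open unit disc.
\end{enumerate}
\end{proposition}

The eigenvalue $\Lambda$ only reflects a shift of the blow-up time. Proposition \ref{stable} is local, whereas the noise sends particles everywhere. The next statement is global: a particle that feels the wrong stiffness falls behind the square, wherever it starts. The proof is in Subsection \ref{p:detune}.

\begin{proposition}\label{detune}
Fix $k_*$ as in Proposition \ref{closed}(c). For small $\varepsilon>0$ and $U$ as in Proposition \ref{stable}, there is $K$ such that
\[
|\cT_k^{\,j}(X)|\le K\Lambda^{-5j/4}|X|\qquad\text{for all }X\in\R^4,\ j\ge0,\ k\in\{k_*,1/k_*\}\,.
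\]
\end{proposition}

We now fix $k_*\in(\frac12,2)$ and then $\varepsilon$, with $|k_*-1|$ and $\sup|D^2U-I_2|$ small compared with $\eta$. Let $\lambda$ be the left eigenvector of $M$ for the eigenvalue $\Lambda$, normalized to equal $1$ on the vector field at $A$. To remove the time shift, define near $A$
\[
\mathcal F(V(0))=\Sigma^{-1}V\bigl(T-\lambda(V(0)-A)\bigr)\,,\qquad V\text{ solving \eqref{four}}.
\]
Then $\mathcal F(A)=A$, and $D\mathcal F(A)$ is $M$ with its eigenvalue $\Lambda$ replaced by $0$.

The solution $a$ is also self-similar with data $(S^j,\,T(1+\Lambda^{-1}+\dots+\Lambda^{1-j}))$. Passing to these data replaces $M$, $D\mathcal F(A)$ and $\cT_k$ by their $j$th iterates, and keeps $T$ bounded. Taking $j$ large and renaming, we assume in Section \ref{s:target} and Subsection \ref{p:nonlin} that
\begin{equation}\label{contr}
\Lambda\ge4(1+T)\,,\quad |D\mathcal F(A)|\le\tfrac14\,,\quad |D\cT_1(A^m)|\le\tfrac14\,,\quad |\cT_k(X)|\le\frac{|X|}{4\Lambda}\ \text{ for }k=k_*^{\pm1}\,.
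\end{equation}

\section{From Four Points to Ensembles}\label{s:target}

To stop stray particles from outrunning the square, we let the stiffness alternate slowly between $1$ and $k_*$ as the scale increases. A particle that gets far ahead then meets a region where Proposition \ref{detune} holds it back.

For a small $d_0>0$, let $\sk$ be a smooth $1$-periodic function with values between $1$ and $k_*$ such that
\[
\sk=1\ \text{ on }[d_0,\tfrac12-d_0]\,,\qquad \sk=k_*\ \text{ on }[\tfrac12+d_0,1-d_0]\,.
\]
Let $\phi_0\in C^\infty(\R^2)$ vanish on the unit disc and equal $1$ outside the disc of radius $2$. Writing $q'=(q_1,q_2)$, define for small $\kappa>0$
\begin{equation}\label{Phi}
\Phi(q)=\tfrac12|q|^2+\phi_0(\eta q')\Bigl(\sk(\kappa\log|q'|)\,U(q')-\tfrac12|q'|^2\Bigr)\,.
\end{equation}
For $i=0,1,2$, the $i$th derivative of the last bracket is bounded by an absolute constant times
\[
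\bigl(|k_*-1|+\sup|D^2U-I_2|+\kappa\|\sk\|_{C^2}\bigr)|q'|^{2-i}\,.
\]
Hence \eqref{hess} holds once $\kappa$ is small.

For $w\in(0,1]$ and an integer $j$, set
\[
s_j=\kappa j\log\Lambda\,,\qquad k_j=\sk(s_j)\,,\qquad \omega_j=\Lambda^j\sqrt{wk_j/2}\,,\qquad S_j=\operatorname{diag}(S^j,\Lambda^jI_{N-2})\,.
\]
Let $\mathcal R_j\rho$ be the image of $\rho$ under $(q,p)\mapsto(S_j^{-1}q,\ \omega_j^{-1}S_j^{-1}p)$. Regarding $A^m$ as a point of $\R^{2N}$ whose remaining coordinates vanish, let
\[
\rho^w=(1-w)\delta_0+\frac w4\sum_{m=0}^3\delta_{A^m}\,.
\]
The following nonlinear stability result is proved in Subsection \ref{p:nonlin}.

\begin{proposition}\label{nonlin}
The numbers $d_0$, $\kappa$ and $K$ can be chosen so that the following holds. For every $w\in(0,1]$ there is $d>0$ such that, for all $\gamma,\bar t,\alpha$ and all sufficiently large $j_0$, conclusions (a) and (b) of Theorem \ref{t:main} hold on
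\[
\cO_{w,j_0}=\{\rho\in\mathcal P_2:\ W_2(\mathcal R_{j_0}\rho,\rho^w)<d^2\}\,.
\]
\end{proposition}

\section{Removing the Blow-Up}\label{s:fix}

Write $\cC=\cC_q(\rho_t)$, assumed invertible. Its time derivative is $\dot\cC=\cC_{q,p}+\cC_{q,p}^\top$, where $\cC_{q,p}$ is the cross-covariance of $q$ and $p$. Under \eqref{mf}, the Hamiltonian $\mathcal H=\frac12p\cdot\cC^{-1}p+\Phi(q)$ satisfies
\begin{equation}\label{work}
\frac{\dd}{\dd t}\E\mathcal H=\gamma\bigl(N-\E[p\cdot\cC^{-1}p]\bigr)-\tfrac12\E\bigl[p\cdot\cC^{-1}\dot\cC\,\cC^{-1}p\bigr]\,.
\end{equation}
The last term is the work done by the moving mass matrix. It vanishes at equilibrium, so the invariance of $\Pi$ does not detect it, but it supplies the energy for the blow-up. It is cancelled in the dynamics
\begin{equation}\label{fix}
\dd q=p\,\dd t\,,\qquad \dd p=\tfrac12(\cC_{q,p}+\cC_{q,p}^\top)\cC^{-1}p\,\dd t-\cC D\Phi(q)\,\dd t-\gamma p\,\dd t+\sqrt{2\gamma\cC}\,\dd W\,.
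\end{equation}
The added term is affine invariant, vanishes under $\Pi$, and needs no evaluation of $\Phi$. It amounts to evolving a whitened momentum, which is the convention used in \cite{LMW}. We prove the following in Subsection \ref{p:fix}.

\begin{proposition}\label{global}
Let $\Phi$ be bounded below with Lipschitz gradient. For every $\rho_0\in\mathcal P_2$ with invertible position covariance, \eqref{fix} has a unique global solution.
\end{proposition}

\section{Conclusions}\label{s:conc}

In dimension $N\ge2$, no upper bound greater than one on the condition number, together with any choice of damping, makes the second order ensemble Langevin dynamics globally well posed. A convergence theorem for \eqref{mf} must therefore restrict the initial law, let the damping depend on it, or assume more about the tails of the target, as in Remark \ref{r:gauss}. For the particle system \eqref{ps}, restricting the nondegenerate initial ensemble does not help.

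Our potentials are specially constructed, and the scale at which the blow-up starts is large and has not been quantified. The theorems do not say that explosion is likely in a run started near equilibrium. They also leave open the case $N=1$, blow-up of \eqref{mf} from a single Gaussian initial law, and the gradient-free approximation of \cite{LSW}, whose force is different.

\section{Appendix}\label{s:app}

\subsection{Proof of Proposition \ref{closed}}\label{p:closed}

\begin{proof}
The radius solves $\ddot r_0=\ell^2r_0^{-3}-r_0^3$ with $r_0(0)=1$ and $\dot r_0(0)=0$. It is even and periodic, with one nondegenerate minimum, equal to $1$, and one nondegenerate maximum in each period. The functions $T_r$ and $\Theta$ are analytic on $(1,\infty)$. As $\ell\downarrow1$ we have $r_0\to1$ uniformly, and linearization gives $T_r,\Theta\to2\pi/\sqrt6\in(\pi/2,\pi)$.

As a function of the polar angle, $u=1/r_0$ satisfies
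\[
(\dd u/\dd\theta)^2=1-u^2-(u^{-4}-1)/(2\ell^2)\le1-u^2\,,
\]
and $\min u\to0$ as $\ell\to\infty$. Hence $\liminf_{\ell\to\infty}\Theta\ge\pi$, and $\Theta$ is not constant.

For $\ell$ in some interval $(1,\ell_1)$, we have $\Theta\in(\pi/2,\pi)$, and the monodromy of \eqref{hill} over $[0,T_r]$ with $k=3$ has non-real eigenvalues $e^{\pm i\Theta_3(\ell)}$. Here $\Theta_3$ is analytic and tends to $2\pi/\sqrt2$ as $\ell\downarrow1$. On a compact subinterval where $\Theta'\ne0$, write $\Theta_3/2\pi=f(\Theta/2\pi)$ with $f$ analytic. For (a) and (b) it suffices to find a fraction $m/l$ in the domain of $f$ with $2lf(m/l)\notin\Z$.

Suppose there is none. The second differences of $f$ on the grid $\Z/l$ are $O(l^{-2})$ and belong to $\Z/(2l)$, so they vanish for all large $l$. Then $f$ is affine with rational coefficients. By analyticity the resulting relation between $\Theta_3$ and $\Theta$ holds on all of $(1,\ell_1)$. Letting $\ell\downarrow1$ gives $\sqrt2\in\mathbb Q(\sqrt6)$, which is false.

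For (c), the trace of the monodromy of \eqref{hill} over $[0,T_r]$ is an entire function of $k$. It equals $2$ at $k=0$. It equals $2\cos\Theta\in(-2,2)$ at $k=1$, because the components of $a_0$ are then solutions. So for $k$ near $1$ the monodromy is conjugate to a rotation, and this rotation is rational for only countably many $k$.
\end{proof}

\subsection{Proof of Proposition \ref{grow}}\label{p:grow}

\begin{proof}
Let $E_0,L_0$ be the values of $E,L$ on $a_0$. The section $\{a\cdot\dot a=0\}$ is transverse to the flow at $(a_0,\dot a_0)(0)$. Near this point we use on it the coordinates
\[
s=\tfrac14\log(E/E_0)\,,\qquad z=\log(L/L_0)-3s\,,\qquad \varphi=\text{polar angle of }a\,.
\]
These are coordinates because $z$ is invariant under rotation and under the scaling $a\mapsto e^\sigma a(e^\sigma\cdot)$, and its derivative with respect to the parameter $\ell$ is $(1-\ell^2)/(\ell(2\ell^2+1))\neq0$. Consider the return map at time close to $T_0$, and write $\Delta$ for increments under it. At $\varepsilon=0$,
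\[
\Delta s=\Delta z=0\,,\qquad\Delta\varphi=\vartheta(z)\,,\qquad\vartheta(0)=0\,,\qquad \vartheta_1:=\vartheta'(0)\ne0\,,
\]
by Proposition \ref{closed}(a).

Dilation by $e^\sigma$ combined with rotation by $-\beta\sigma/n$ multiplies $U_\varepsilon$ by $e^{2\sigma}$. The increments therefore depend only on $\varepsilon$, $z$ and $\psi=n\varphi+\beta s+\psi_0$. Along solutions,
\[
\dot E=-\varepsilon r^2\frac{\dd}{\dd t}\Psi(a)\,,\qquad \dot L=-\varepsilon r^2\partial_\theta\Psi(a)\,.
\]
Regard $r_0$ as an even, $\Theta$-periodic function of $\theta$, and define
\[
m(\varsigma)=\int_0^{l\Theta}r_0^{\varsigma}\,e^{in\theta}\,\dd\theta\,,\qquad Q(\varsigma)=\frac{2E_0}{L_0^2}\,\frac{\varsigma\,m(\varsigma+2)}{m(\varsigma)}-3\,,\qquad\varsigma\in\mathbb C\,.
\]
The integrand is $\Theta$-periodic, so $m$ is entire and real on the real axis. We integrate $\dot E$ and $\dot L$ along rotations of $a_0$, using integration by parts for the first and $\dd t=r_0^2\,\dd\theta/L_0$ for the second. At $z=0$ this gives, up to $O(\varepsilon^2)$,
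\[
\frac{\Delta E}{E}=\varepsilon\Re\Bigl[\frac{-2in\,m(4+i\beta)}{E_0(4+i\beta)}e^{i\psi}\Bigr]\,,\qquad
\frac{\Delta L}{L}=\varepsilon\Re\Bigl[\frac{-in\,m(6+i\beta)}{L_0^2}e^{i\psi}\Bigr]\,.
\]
Thus $\Delta s=\varepsilon g(\psi)+O(\varepsilon^2)$ and $\Delta z=\varepsilon f(\psi)+O(\varepsilon^2)$, where
\[
g(\psi)=\Re(\Gamma e^{i\psi})\,,\qquad f(\psi)=\Re\bigl(Q(4+i\beta)\,\Gamma e^{i\psi}\bigr)\,,\qquad \Gamma=\frac{-in\,m(4+i\beta)}{2E_0(4+i\beta)}\,.
\]

We claim that there is $\beta>0$ for which $\Gamma\neq0$ and $Q(4+i\beta)$ is neither real nor purely imaginary. As $\varsigma\to\pm\infty$ along the real axis, the normalized measure $r_0^\varsigma\,\dd\theta$ on $\R/\Theta\Z$ concentrates at the maximum, respectively the minimum, of $r_0$. So $m\not\equiv0$, and $m(\varsigma+2)/m(\varsigma)$ tends to $\max r_0^2>1$, respectively to $1$. Consequently
\[
Q(4+\varsigma)^2/Q(4-\varsigma)^2\to\max r_0^4\neq1\qquad\text{as }\varsigma\to+\infty\,.
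\]
If $Q(4+i\beta)^2$ were real for an interval of $\beta$, then $Q(4+\varsigma)^2=Q(4-\varsigma)^2$ would hold on a segment of the imaginary axis, and hence identically. This proves the claim.

Fix such a $\beta$, and take for $\psi_0$ a zero of $f$. Then $f'(\psi_0)\ne0$, and $\Gamma e^{i\psi_0}$ is a nonzero real multiple of $i/Q(4+i\beta)$. Hence
\begin{equation}\label{g01}
g_0:=g(\psi_0)\neq0\,,\qquad g_1:=g'(\psi_0)\neq0\,.
\end{equation}
Adding $\pi$ to $\psi_0$ if necessary, we have $g_0>0$.

The map $(\psi,z)\mapsto(\varepsilon^{-1}\Delta z,\Delta\psi)$ extends smoothly to $\varepsilon=0$. There it vanishes at $(\psi_0,0)$, with Jacobian determinant $n\vartheta_1f'(\psi_0)\neq0$. The implicit function theorem gives a smooth family of initial points, with $s=0$, for which $\Delta z=\Delta\psi=0$. The corresponding solutions are self-similar, with $\Lambda=e^{\Delta s}=1+g_0\varepsilon+O(\varepsilon^2)$ and with $R$ the rotation by $-\beta\Delta s/n$. Finally, $U_\varepsilon$ is $J$-invariant because $4$ divides $n$.
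\end{proof}

\subsection{Proof of Proposition \ref{stable}}\label{p:stable}

\begin{proof}
Let $\nu=J\dot a/|\dot a|$ be the unit normal to the orbit, and put $G=DU_\varepsilon(a)$ and $h=\sqrt\varepsilon$. We shall construct $U$ so that, on $[0,T]$,
\begin{equation}\label{H}
DU(a)=G\,,\qquad D^2U(a)=H:=D^2U_\varepsilon(a)+h\,b(t)\,\nu\otimes\nu\,,
\end{equation}
for a smooth scalar function $b$. Steps 1--4 analyze the linear equations determined by \eqref{H}, and Step 5 constructs $U$.

\medskip\noindent\emph{Step 1: splitting the linearization.}
Write a variation of $v^m=J^ma$ as $J^m\zeta_m$, and put $\zeta^\pm=\frac14\sum_m(\pm1)^m\zeta_m$. The second term of $c_w$ has zero derivative, since $\sum_mJ^ma=0$. Conjugation by $J$ changes the sign of a traceless symmetric matrix, so the variation of $c_w$ is
\[
2(a\cdot\zeta^+)I_2+2\bigl(a\otimes\zeta^-+\zeta^-\otimes a-(a\cdot\zeta^-)I_2\bigr)\,.
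\]
Using $a\otimes G-G\otimes a=-(Ja\cdot G)J$, we find that the linearization of \eqref{four} splits into
\begin{align}
\ddot\zeta&=-r^2H\zeta-2(a\cdot\zeta)G&&\text{for }\zeta^+,\label{Lp}\\
\ddot\zeta&=-r^2H\zeta-2(a\cdot G)\zeta+2(Ja\cdot G)J\zeta&&\text{for }\zeta^-,\label{Lm}\\
\ddot\zeta&=-r^2H\zeta&&\text{for }\zeta_0-\zeta_2\text{ and }\zeta_1-\zeta_3.\label{L0}
\end{align}
Equation \eqref{L0} is also the linearization of \eqref{test} with $k=1$. A \emph{multiplier} of one of these equations is a number $\mu$ such that $(\zeta,\dot\zeta)(T)=\mu\Sigma(\zeta,\dot\zeta)(0)$ for some nonzero complex solution. Since $\nu\cdot\dot a=0$, the function $\dot a$ solves \eqref{Lp}, and its multiplier is $\Lambda$. We must place all other multipliers in the open unit disc.

\medskip\noindent\emph{Step 2: choice of $b$.}
Along $a_0$, define
\[
c_s=-\frac1{L_0}\int_0^{T_0}b\,r_0^2\,(\nu\cdot Ja_0)(\nu\cdot a_0)\,\dd t\,,\qquad
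c_\varphi=-\frac1{L_0}\int_0^{T_0}b\,r_0^2\,(\nu\cdot Ja_0)^2\,\dd t\,.
\]
We choose $b\not\equiv0$, independent of $\varepsilon$, with three properties:
\begin{enumerate}[(i)]
\item $\vartheta_1b\ge0$, so that $\varpi:=-\vartheta_1c_\varphi>0$;
\item $b$ is supported in an interval around $T_r/2$, inside $(0,T_r)$, on which $\nu$ makes an angle less than $\pi/4$ with $\nu(T_r/2)$;
\item $g_1(\beta-nc_s/c_\varphi)=-g_0$.
\end{enumerate}
By \eqref{g01}, condition (iii) prescribes the value $\sigma$ of $c_s/c_\varphi$. It says that $b$ is orthogonal to $r_0^2(\nu\cdot Ja_0)(\nu\cdot a_0-\sigma\,\nu\cdot Ja_0)$. This function changes sign at $T_r/2$, because $\nu\cdot Ja_0=r_0\dot r_0/|\dot a_0|$ does, while $\nu\cdot a_0=-L_0/|\dot a_0|\ne0$. A suitable combination of two bumps, one on each side of $T_r/2$, therefore satisfies (i)--(iii).

\medskip\noindent\emph{Step 3: equation \eqref{Lp}.}
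The three remaining multipliers are the eigenvalues of the map $P$ induced on the quotient by the flow direction. We identify this quotient with the tangent space of the section and use the coordinates $(s,z,\varphi)$, in which $\Sigma$ acts by translation. For the moment treat $h$ and $\varepsilon$ as independent parameters; $P$ is smooth in both.

At $h=0$, $P$ is the derivative of the return map of Subsection \ref{p:grow}. At $\varepsilon=0$, the variations of $E$ and $L$ along a solution of \eqref{Lp} obey
\[
\frac{\dd}{\dd t}\delta E=0\,,\qquad\frac{\dd}{\dd t}\delta L=-h\,b\,r_0^2(\nu\cdot Ja_0)(\nu\cdot\zeta)\,.
\]
In particular the first row of $P-I_3$ vanishes at $\varepsilon=0$, for every $h$. At $h=\varepsilon=0$, the solutions corresponding to $\partial_s$ and $\partial_\varphi$ are $a_0+t\dot a_0$ and $Ja_0$. Setting $\varepsilon=h^2$ again, we obtain
\[
P-I_3=\begin{pmatrix}
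h^2\beta g_1+O(h^3)&O(h^2)&h^2ng_1+O(h^3)\\
hc_s+O(h^2)&O(h)&hc_\varphi+O(h^2)\\
O(h)&\vartheta_1+O(h)&O(h)
\end{pmatrix}.
\]
By (iii), the characteristic polynomial of this matrix is
\[
x^3+O(h)x^2+\bigl(\varpi h+O(h^2)\bigr)x+\varpi g_0h^3+O(h^4)\,.
\]
Rescaling $x$ by $h^2$ and by $\sqrt h$ shows that it has a real root $-g_0h^2+O(h^3)$ and two non-real conjugate roots $\pm i\sqrt{\varpi h}+o(\sqrt h)$.

The flow of \eqref{Lp} preserves volume and $\det\Sigma=\Lambda^6$, so $\det P=\Lambda^{-7}$. The real multiplier is $1-g_0\varepsilon+o(\varepsilon)$. Hence the conjugate pair has
\[
|\mu|^2=\frac{\Lambda^{-7}}{1-g_0\varepsilon+o(\varepsilon)}=1-6g_0\varepsilon+o(\varepsilon)\,,
\]
and all three lie in the open unit disc.

\medskip\noindent\emph{Step 4: equations \eqref{L0} and \eqref{Lm}.}
Suppose that one of these has a multiplier with $|\mu|\ge1$ along a sequence $h\to0$. Normalize the corresponding solutions $\zeta$, and pass to a subsequence along which $\mu\to\mu_*$ and $\zeta\to\zeta_*\neq0$ in $C^1$. The Krein form $\cK(t)=\Im(\bar\zeta\cdot\dot\zeta)$ satisfies
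\begin{equation}\label{krein}
\cK(T)=|\mu|^2\Lambda^3\,\cK(0)\,.
\end{equation}
We show that $\cK(0)$ stays away from zero and that $\dot\cK=o(\varepsilon)$. Then \eqref{krein} gives $|\mu|^2=1-3g_0\varepsilon+o(\varepsilon)$, a contradiction. We use repeatedly that $T=T_0+O(\varepsilon)$, $\Sigma=I_4+O(\varepsilon)$ and $a=a_0+O(\varepsilon)$.

For \eqref{L0}, $\cK$ is constant because $H$ is symmetric. The limit equation is $\ddot\zeta_*=-r_0^2\zeta_*$, whose solutions are $\zeta_*=Ba_0$ with $B$ a complex $2\times2$ matrix. They are all $T_0$-periodic, so $\mu=1+O(h)$. Integrating the derivative of $\bar\zeta_*\cdot\dot\zeta-\dot{\bar\zeta}_*\cdot\zeta$ over $[0,T]$ gives
\[
(\mu-1)\bigl(2i\cK(0)+o(1)\bigr)=-h\Bigl(\int_0^{T_0}b\,r_0^2\,|\nu\cdot Ba_0|^2\,\dd t+o(1)\Bigr)\,.
\]
It remains to see that the integral is nonzero. Otherwise $\nu\cdot Ba_0$ vanishes on an interval, and so everywhere by analyticity. At the times $0,T_r,2T_r$, the normal $\nu$ is parallel to $a_0$, and these three directions are pairwise non-parallel since $\Theta\in(\pi/2,\pi)$. Thus the symmetric part of $B$ vanishes, and $B$ is a multiple of $J$. As $\nu\cdot Ja_0\not\equiv0$, we get $B=0$, contrary to $\zeta_*\ne0$.

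For \eqref{Lm}, the limit equation is \eqref{hill} with $k=3$ in each component. By Proposition \ref{closed}(b), $\zeta_*=\chi e$, where $e\in\mathbb C^2\setminus\{0\}$ and $\chi$ is a scalar solution with the non-real multiplier $\mu_*$. The solutions $\chi$ and $\bar\chi$ are independent, so $\Im(\bar\chi\dot\chi)$ is a nonzero constant and $\cK(0)$ stays away from zero. Integrating the derivative of $\bar\chi\dot\zeta-\dot{\bar\chi}\zeta$ gives
\[
(\mu\bar\mu_*-1)\bigl(2i\Im(\bar\chi\dot\chi)\,e+o(1)\bigr)=-h\bigl(\mathsf Be+o(1)\bigr)\,,\qquad
\mathsf B=\int_0^{T_0}b\,r_0^2|\chi|^2\,\nu\otimes\nu\,\dd t\,.
\]
Hence $e$ is an eigenvector of the real symmetric matrix $\mathsf B$. By (i) and (ii), $\mathsf B$ is not a multiple of the identity, so $e$ is a complex multiple of a real vector. It follows that $\bar\zeta\cdot J\zeta=o(1)$. Since $Ja\cdot G=\varepsilon\,\partial_\theta\Psi(a)$, we conclude that
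\[
\dot\cK=2(Ja\cdot G)\Im(\bar\zeta\cdot J\zeta)=o(\varepsilon)\,.
\]

\medskip\noindent\emph{Step 5: construction of $U$.}
Fix a small $\varepsilon$. Call $t\in[0,T]$ a \emph{crossing} if $a(t)=J^ma(t')$ for some $m\in\{0,1,2,3\}$ and some $t'$ in the full lifespan of $a$, with $(m,t')\ne(0,t)$. We claim that there are finitely many crossings.

Parametrize the full orbit by arclength from the origin, which is finite by self-similarity. This gives a regular analytic curve $\tilde a:(0,\infty)\to\R^2\setminus\{0\}$, tending to $0$ at $0$ and to infinity at $\infty$. Infinitely many crossings would accumulate, and two regular analytic arcs with accumulating intersections share a subarc. We would obtain a nontrivial identity $\tilde a(\sigma_0\pm\sigma)=J^m\tilde a(\sigma)$, first on an interval and then wherever both arguments are positive. When one argument tends to zero the other must do so too. So the sign is $+$, $\sigma_0=0$ and $m=0$, which is the trivial identity. This proves the claim.

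Multiply $b$ by a smooth function with values in $[0,1]$ that vanishes near the crossings and equals $1$ outside a set of small measure. The multipliers depend continuously on $b\in L^1$, so the conclusions of Steps 3 and 4 persist. We keep the name $b$.

Let $\phi_1\in C_c^\infty(-1,1)$ equal $u^2/2$ near $u=0$. For small $\varrho>0$ define
\[
U^\sharp\bigl(a(t)+u\nu(t)\bigr)=h\,b(t)\,\varrho^2\phi_1(u/\varrho)\,,\qquad t\in\operatorname{supp}b,\ |u|<\varrho\,.
\]
There are no crossings in $\operatorname{supp}b$. So for small $\varrho$ this tube is embedded, its images under the maps $J^mS^j$ are disjoint, and it meets the four curves $J^ma$ only in its own center line. Extend $U^\sharp$ to these images by \eqref{sym}, and by zero elsewhere. On the tube,
\[
DU^\sharp=O(\varrho)\,,\qquad D^2U^\sharp=h\,b\,\phi_1''(u/\varrho)\,\nu\otimes\nu+O(\varrho)\,.
\]
On the center line, $DU^\sharp=0$ and $D^2U^\sharp=hb\,\nu\otimes\nu$ exactly. For small $\varrho$, the potential $U=U_\varepsilon+U^\sharp$ satisfies \eqref{H} and the stated bounds.
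\end{proof}

\subsection{Proof of Proposition \ref{detune}}\label{p:detune}

\begin{proof}
Let $M_k$ be the monodromy of \eqref{hill} over $[0,T_0]$, acting on both components of $x$. By Proposition \ref{closed}(c), there is a Euclidean norm $|\cdot|_k$ on $\R^4$ such that the Hamiltonian flow of $\frac12|X|_k^2$ is $2\pi$-periodic, and $M_k$ is this flow at a time which is an irrational multiple of $2\pi$.

The matrix $\Lambda^{3/2}\Sigma^{-1}$ is symplectic. Together with $r$ and $T$, it depends smoothly on $\varepsilon$. Also $DU(x)=x+\varepsilon D\Psi(x)+O(\varepsilon^2|x|)$, with $D\Psi$ Lipschitz. Variation of constants therefore gives
\[
\Lambda^{3/2}\cT_k(X)=M_k\bigl(X+\varepsilon Y(X)\bigr)+O(\varepsilon^2|X|)\,,
\]
uniformly in $X$. Here $Y$ is a Hamiltonian vector field that does not depend on $\varepsilon$. Its Hamiltonian is a quadratic form plus the $C^1$ function $X\mapsto k\int_0^{T_0}r_0^2\,\Psi(x(t;X))\,\dd t$, where $x(\cdot\,;X)$ solves \eqref{hill} with initial data $X$. Thus
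\[
\log|\cT_k(X)|_k-\log|X|_k=-\tfrac32\log\Lambda+\varepsilon f(X)+O(\varepsilon^2)\,,\qquad f=Y\cdot D\log|\cdot|_k\,.
\]

By antisymmetry of the Poisson bracket, $|X|_k^2f(X)$ is minus the derivative of the Hamiltonian of $Y$ along the periodic flow. So $f$ has mean zero on every orbit of that flow. Moreover $f$ is continuous on $\R^4\setminus\{0\}$ and invariant under dilation by $e^{2\pi/\beta}$, so it is a continuous function on a compact quotient. By equidistribution of irrational rotations there is $j_1$, independent of $\varepsilon$, such that
\[
\frac1{j_1}\sum_{j<j_1}f(M_k^jX)\le\frac{g_0}8\qquad\text{for all }X\ne0\,.
\]
For $j\le j_1$ we have $\cT_k^{\,j}(X)=M_k^jX+O(\varepsilon|X|)$. Hence, for small $\varepsilon$ and all $X\neq0$,
\[
\log|\cT_k^{\,j_1}(X)|_k-\log|X|_k\le j_1\bigl(-\tfrac32\log\Lambda+\tfrac18g_0\varepsilon+o(\varepsilon)\bigr)\le-\tfrac54j_1\log\Lambda\,.
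\]
Iterating this inequality proves the result.
\end{proof}

\subsection{Proof of Proposition \ref{nonlin}}\label{p:nonlin}

\begin{proof}
We treat \eqref{mf} and \eqref{ps} together. For \eqref{mf}, a \emph{label} is a point of the underlying probability space. For \eqref{ps}, it is an index $i\in\{1,\dots,I\}$ with the uniform measure, and we argue for each realization of the Brownian motions. We write $\|\cdot\|$ for the $L^2$ norm over labels, and $\cov$ for $2/w$ times the covariance over labels.

The constants are chosen in the following order. The width $d_0$ is fixed in Step 2 and depends only on the objects in \eqref{contr}. Constants $K$ depend only on those objects and on $\sk$, $\eta$ and $N$. Next we take $1\gg d_1\gg d_2\gg d_3\gg\kappa$, each sufficiently small in terms of $K$ and its predecessors. This fixes $\Phi$. Constants $K'$ may depend also on $\kappa$ and $w$. Then $d$ is taken small in terms of all of these. Finally $j_0$ is taken large; it is the only quantity that depends on $\gamma$, $\bar t$ and $\alpha$. We assume at once that $\Lambda^{-j_0}\le d^2$ and $\gamma/\omega_{j_0}\le\kappa$, and we note that $\omega_{j+1}\ge2\omega_j$.

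\medskip\noindent\emph{Step 1: rescaling in stages.}
Stage $j\ge j_0$ occupies the time interval $[t_j,t_{j+1}]$, where $t_{j_0}=0$ and $t_{j+1}=t_j+\tau_j/\omega_j$; the length $\tau_j$ is defined below. In stage $j$ write
\[
q(t_j+\tau/\omega_j)=S_j\bigl(x(\tau),y(\tau)\bigr)\,,\qquad x\in\R^2,\ y\in\R^{N-2}\,.
\]
Dots now denote derivatives in $\tau$. Put $X=(x,\dot x)$ and $c=\cov(x,x)$, and let $X_j$ be the value of $X$ at the start of stage $j$. Since $k_{j+1}/k_j=1+O(\kappa)$, we have $X_{j+1}=(I_4+O(\kappa))\Sigma^{-1}X(\tau_j)$.

Each component $f$ of $(x,y)$ satisfies, in integrated form,
\begin{equation}\label{resc}
\ddot f=-\cov(f,x)\cdot F_j(x)-k_j^{-1}\cov(f,y)\cdot y-\frac{\gamma}{\omega_j}\dot f+\dot{\mathcal N}^f_j\,.
\end{equation}
Here $F_j(x)=k_j^{-1}S^{-j}D_{q'}\Phi(S^jx)$, and $\mathcal N_j$ is $\omega_j^{-1}S_j^{-1}$ times the stochastic integral in \eqref{mf} or \eqref{ps}, started at $t_j$. By \eqref{hess}, $|F_j(x)|\le4|x|$. Since $u\log u$ is bounded on bounded intervals, \eqref{Phi} gives, for every $\varrho>0$,
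\begin{equation}\label{force}
F_j(x)=\frac{\sk(s_j+\kappa\log\varrho)}{\sk(s_j)}\,DU(x)+O(\kappa\varrho+\Lambda^{-j})\qquad\text{for }|x|\le K\varrho\,.
\end{equation}

We introduce four massless reference particles $V=(v^m,\dot v^m)_m$. They start at $V_{j_0}=A$, follow $\ddot v^m=-c\,DU(v^m)$ during each stage, and are rescaled by $V_{j+1}=\Sigma^{-1}V(\tau_j)$. We let $\tau_j$ be the point of $[T-d_1,T+d_1]$ nearest to $T-\lambda(V_j-A)$.

For each label, let $y^*$ be the running supremum of $|y|$ over all stages so far. Let $t^\dagger$ be the first time, in any stage, at which
\begin{equation}\label{stop}
|c(\tau)-r(\tau)^2I_2|\ge d_1\qquad\text{or}\qquad\|y^*\|\ge d\,.
\end{equation}
If there is no such time, put $t^\dagger=\lim t_j$. The times $t_j$ and $t^\dagger$ are deterministic for \eqref{mf} and are stopping times for \eqref{ps}. All suprema and estimates below are taken up to $t^\dagger$.

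Up to $t^\dagger$, the position covariance in stage $j$ is at most $K\Lambda^{2j}$, so the solution exists. Let $\xi_j=\sup_\tau|\mathcal N_j(\tau)|$. Doob's inequality gives $\E\|\xi_j\|^2\le K\gamma\omega_j^{-3}$. Therefore, for large $j_0$,
\begin{equation}\label{noise}
\sum_{j\ge j_0}\|\xi_j\|\le d^2\,.
\end{equation}
This holds surely for \eqref{mf}. For \eqref{ps} it holds with probability at least $1-\alpha$, by Markov's inequality, whatever the value of $I$. The rest of the proof is deterministic: assuming \eqref{noise}, we show that \eqref{stop} never occurs.

Since $|\cov(x,y)|\le K'd$, the second and fourth terms of \eqref{resc} give a forcing in the equation for $x$ whose time integral, within any stage, is bounded by
\[
\Xi:=\sum_j\xi_j+K'd\,y^*+\Lambda^{-j_0}\,,\qquad\text{with }\|\Xi\|\le K'd^2\,.
\]

\medskip\noindent\emph{Step 2: no label runs far ahead.}
We claim that, for every label and throughout all stages,
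\begin{equation}\label{barrier}
|X|\le K'\bigl(|X_{j_0}|+\Xi\bigr)\,.
\end{equation}
By Gronwall's inequality and $|F_j(x)|\le4|x|$, there is $K_0\ge1$, independent of $\sk$, such that in stage $j$
\begin{equation}\label{crude}
|X(\tau)|,\ |X_{j+1}|\le K_0\bigl(|X_j|+\Xi\bigr)\,.
\end{equation}
Put $K_1=\log(2K_0\Lambda)/\log\Lambda\ge1$ and $d_0=1/(24K_1)$. We may assume that $\sigma:=\kappa\log\Lambda=s_{j+1}-s_j$ is at most $d_0$.

Let $i$ be the least integer with $e^{i/\kappa}\ge|X_{j_0}|+\Xi/\kappa$. Consider a maximal run of consecutive indices $j$ with $|X_j|>e^{i/\kappa}$. On this run $\Xi\le\kappa|X_j|$, and the numbers $u_j=s_j+\kappa\log|X_j|$ obey two rules:
\begin{enumerate}[(R1)]
\item $u_{j+1}\le u_j+K_1\sigma$;
\item $u_{j+1}\le u_j$ if $\sk(u_j)/\sk(s_j)\in\{k_*,1/k_*\}$.
\end{enumerate}
The first follows from \eqref{crude}. For the second, use \eqref{force} with $\varrho=|X_j|$ and compare with \eqref{test} by Gronwall's inequality. The last bound in \eqref{contr} then gives
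\[
|X_{j+1}|\le\Bigl(\frac1{4\Lambda}+Kd_1+K\kappa\Bigr)|X_j|\le\frac{|X_j|}\Lambda\,.
\]

Suppose that, at some index of the run and for some $\bar s\in\frac12\Z$,
\begin{equation}\label{half}
s_j\in[\bar s,\bar s+\tfrac12)\,,\qquad u_j\le\bar s+i+\tfrac54\,.
\end{equation}
This is true at the first index of the run, where \eqref{crude} gives $u_j\le s_j+i+K_1\sigma$. The function $\sk$ takes one of the values $1,k_*$ on $[\bar s+d_0,\bar s+\frac12-d_0]$, and the other on
\[
\mathcal I=[\bar s+i+\tfrac32+d_0,\ \bar s+i+2-d_0]\,.
\]
By (R1), when $u_j$ enters $\mathcal I$ from below, it overshoots the left endpoint by at most $K_1\sigma$. By (R2), while $s_j\in[\bar s,\bar s+\frac12)$ and $u_j\in\mathcal I$, it can increase only when $s_j$ is within $d_0$ of $\bar s$ or $\bar s+\frac12$. There are at most $4d_0/\sigma$ such indices. So, up to and including the first index with $s_j\ge\bar s+\frac12$,
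\[
u_j\le\bar s+i+\tfrac32+d_0+5K_1d_0\le(\bar s+\tfrac12)+i+\tfrac54\,.
\]
This level lies inside $\mathcal I$, so $u_j$ does not cross $\mathcal I$, and \eqref{half} holds again with $\bar s+\frac12$ in place of $\bar s$. By induction $u_j-s_j\le i+2$ on the whole run. Hence $|X_j|\le e^{3/\kappa}(|X_{j_0}|+\Xi/\kappa)$ for all $j$, and \eqref{barrier} follows from \eqref{crude}.

\medskip\noindent\emph{Step 3: the four clusters persist.}
Let $\Omega_m$ be the set of labels with $|X_{j_0}-A^m|\le d$ and $\Xi\le d$. Let $\Omega_\circ$ be the set of all other labels. Apply Chebyshev's inequality to $\Xi$ and to an optimal coupling between the rescaled initial law and $\rho^w$. This shows that each $\Omega_m$ has measure within $K'd^2$ of $w/4$, and that $\|X_{j_0}\mathbf 1_{\Omega_\circ}\|\le K'd$. By \eqref{barrier},
\begin{equation}\label{bad}
\bigl\|\sup|X|\,\mathbf 1_{\Omega_\circ}\bigr\|\le K'd\,,\qquad\bigl\|\sup|X|\bigr\|\le K'\,.
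\end{equation}

We prove by induction that
\begin{equation}\label{ind}
|V_j-A|\le d_2\,,\qquad|X_j-V_j^m|\le d_3\ \text{ on }\Omega_m\,.
\end{equation}
This holds at $j_0$. Assume it at $j$. Then $\tau_j=T-\lambda(V_j-A)=T+O(d_2)$. By \eqref{force} with $\varrho=1$, labels in $\Omega_m$ satisfy the equation of the reference particles up to an integrated forcing $O(\kappa+d)$. So $|X(\tau)-V^m(\tau)|\le Kd_3$ on $\Omega_m$ during the stage. Together with \eqref{bad}, this gives
\[
|c-c_w(v)|\le Kd_3+K'd\le2Kd_3\,.
\]
The reference particles therefore solve \eqref{four} up to a forcing $O(d_3)$, with constants uniform in $w$. They stay within $Kd_2$ of the square $J^ma(\tau)$, and so
\begin{equation}\label{cclose}
|c(\tau)-r(\tau)^2I_2|\le Kd_2\le d_1/2\,.
\end{equation}

By \eqref{contr}, $\mathcal F$ is $\frac12$-Lipschitz on the ball of radius $d_2$ about $A$. The rescaled flow of $\ddot x=-c\,DU(x)$ over $[0,\tau_j]$ is $C^1$-close to $\cT_1$ near $A^m$, so it is $\frac12$-Lipschitz on the ball of radius $2d_2$ about $A^m$. If the stage is completed, we get
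\[
|V_{j+1}-A|\le\tfrac12d_2+Kd_3\le d_2\,,\qquad|X_{j+1}-V^m_{j+1}|\le\tfrac12d_3+K(\kappa+d)\le d_3\ \text{ on }\Omega_m\,.
\]
This proves \eqref{ind}, and \eqref{cclose} excludes the first alternative in \eqref{stop}.

\medskip\noindent\emph{Step 4: the remaining coordinates.}
This step is needed only if $N>2$. The plane of the square may tilt, and we show that the total tilt is small.

Write \eqref{resc} as $\ddot f=-\cA f-(\gamma/\omega_j)\dot f+\dot{\mathcal N}_j^f$, where $\cA=\cA(\tau)$ is a linear operator on the $L^2$ space of labels. The same equation holds for every fixed linear combination of the components of $(x,y)$. Identify $\R^2$ with $\mathbb C$, so that $J$ is multiplication by $i$, and put $x_*=\sum_mi^ma\,\mathbf 1_{\Omega_m}$. By Step 3, the quantities $\|x-x_*\|$, $\|\dot x-\dot x_*\|$ and $\|F_j(x)-DU(x_*)\|$ are at most $Kd_2\sqrt w$.

For a real function $f$ of the label, with average $f_m$ on $\Omega_m$, define
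\[
u=\tfrac12\sum_mi^{-m}f_m\in\mathbb C\,,\qquad f^\perp=f-\sum_m\Re(i^mu)\,\mathbf 1_{\Omega_m}\,.
\]
The preceding bounds and $\|y\|\le d$ show that $\cA$ is within $Kd_2$, in operator norm, of
\[
\cA_*f=\sum_m\Re\bigl(i^m\,\bar a\,DU(a)\,u\bigr)\mathbf 1_{\Omega_m}\,.
\]
The equation $\ddot f=-\cA_*f$ decouples into $\ddot f^\perp=0$ and the complex scalar equation $\ddot u=-\bar a\,DU(a)\,u$. By \eqref{one}, $a$ solves the latter, so the Wronskian $a\dot u-\dot au$ is constant.

For pairs $\mathbf f=(f,\dot f)$ define the seminorm
\[
[\mathbf f]=\|(f^\perp,\dot f^\perp)\|+\sqrt w\,\bigl|a(0)\dot u-\dot a(0)u\bigr|\,.
\]
For solutions of $\ddot f=-\cA_*f$, the map $\mathbf f(0)\mapsto(\Lambda^{-1}f(T),\Lambda^{-2}\dot f(T))$ multiplies the first term by at most $(1+T)/\Lambda$ and the second by $\Lambda^{-3}$. By \eqref{contr} it contracts $[\,\cdot\,]$ by a factor $\frac14$.

The kernel of $[\,\cdot\,]$ is the plane of pairs $(B\cdot x_*,B\cdot\dot x_*)$ at $\tau=0$, with $B\in\R^2$, and $[\mathbf f]$ is comparable to the distance from $\mathbf f$ to this plane. Let $\mathsf E_j$ be the plane of pairs $B\cdot X_j:=(B\cdot x,B\cdot\dot x)$ at the start of stage $j$. It makes an angle at most $Kd_2$ with the kernel. Thus
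\begin{equation}\label{angle}
[\mathbf f]\le Kd_2\|\mathbf f\|\ \text{ on }\mathsf E_j\,,\qquad K^{-1}\|\mathbf f\|\le[\mathbf f]\le K\|\mathbf f\|\ \text{ on the orthogonal complement of }\mathsf E_j\,.
\end{equation}

Fix one component of $y$, and write its data at the start of stage $j$ as $B_j\cdot X_j+\mathbf f_j$, with $\mathbf f_j$ orthogonal to $\mathsf E_j$. During the stage let $f$ be this component minus $B_j\cdot x$. At the start of the next stage, the data of the component are $(R^\top B_j)\cdot X_{j+1}+\mathbf f'$, where $\mathbf f'$ is the rescaled final value of $(f,\dot f)$. As long as $|B_j|\le1$, Gronwall's inequality in $L^2$ gives
\[
\bigl\|\sup_\tau|f|\bigr\|+\|\mathbf f'\|\le K\bigl(\|\mathbf f_j\|+\|\xi_j\|\bigr)\,,\qquad
[\mathbf f']\le\tfrac14[\mathbf f_j]+Kd_2\|\mathbf f_j\|+K\|\xi_j\|\,.
\]
We obtain $\mathbf f_{j+1}$ from $\mathbf f'$ by subtracting its projection onto $\mathsf E_{j+1}$. By \eqref{angle},
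\[
[\mathbf f_{j+1}]\le\tfrac12[\mathbf f_j]+K\|\xi_j\|\,,\qquad|B_{j+1}|\le|B_j|+K'\bigl([\mathbf f_j]+\|\xi_j\|\bigr)\,.
\]
Initially $|B_{j_0}|+\|\mathbf f_{j_0}\|\le K'd^2$. Summing and using \eqref{noise}, we find
\[
\sup_j|B_j|+\sum_j\|\mathbf f_j\|\le K'd^2\,,
\]
which also keeps $|B_j|\le1$. With \eqref{bad}, this gives $\|y^*\|\le K'd^2\le d/2$. The second alternative in \eqref{stop} is excluded.

\medskip\noindent\emph{Step 5: conclusion.}
All stages are completed, and $\lim t_j=\sum_j\tau_j/\omega_j\le K/\omega_{j_0}<\bar t$ for large $j_0$. At a time $t$ in stage $j$, the remaining time until this limit is comparable to $\omega_j^{-1}$. By \eqref{cclose} and $\|y\|^2\le d^2\le w$, the norm of the position covariance is comparable to $w\Lambda^{2j}$, and hence to $\omega_j^2$. Therefore $t_*=\lim t_j$, and \eqref{rate} holds. Finally, on the sets $\Omega_m$, which have positive measure, $|x|$ is bounded below, so $|q|\to\infty$.
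\end{proof}

\subsection{Proof of Theorems \ref{t:main} and \ref{t:ps}}\label{p:main}

\begin{proof}[Proof of Theorem \ref{t:main}]
Take $\Phi$ from \eqref{Phi}. Let $\cO$ be the union of the sets $\cO_{w,j_0}$ over all $w\in(0,1]$ and all $j_0$ allowed by Proposition \ref{nonlin}. This set is open for $W_2$, and (a) and (b) hold on it.

Let $\rho\in\mathcal P_2$ and $w\in(0,1]$. As $j_0\to\infty$, $\mathcal R_{j_0}\rho\to\delta_0$ in $W_2$. Hence, for large $j_0$,
\[
(1-w)\rho+\frac w4\sum_m\mathcal R_{j_0}^{-1}\delta_{A^m}\in\cO_{w,j_0}\,.
\]
This measure is within $w$ of $\rho$ in total variation, so $\cO$ is dense.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ps}]
Take the set $\cO$ just constructed, for the time $\bar t/2$ and $\alpha=\frac12$. Since $I\ge4$, we may take $w=4/I$, and then $\mathcal R_{j_0}^{-1}\rho^w$ is the empirical measure of $I$ particles. So the ensembles with empirical measure in $\cO$ form a nonempty open set. This set contains an ensemble $Z_1$ with invertible covariance.

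The centered positions form an $N\times(I-1)$ matrix in suitable coordinates, and the covariance is invertible exactly when this matrix has rank $N$. Such matrices form a connected open set, because $I-1>N$. We can therefore join the initial ensemble to $Z_1$, in time $\bar t/2$, by a smooth path of positions with invertible covariance and with the prescribed velocities at both ends. Along this path $\sqrt{C_q(Z)}$ is onto $\R^N$. So the path solves \eqref{ps} with the Brownian motions replaced by smooth controls.

For a Stratonovich equation with smooth compactly supported coefficients, every smoothly controlled path lies in the support of the law of the solution, in the uniform topology \cite{SV}. We apply this after cutting off the coefficients away from our path. The It\^o and Stratonovich forms of \eqref{ps} agree, because the noise acts only on the momenta and its coefficient depends only on the positions. Hence, with positive probability, the empirical measure lies in $\cO$ at time $\bar t/2$. The Markov property and Theorem \ref{t:main}(b) give explosion before $\bar t$ with positive probability.

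A probability measure that charges the ensembles with invertible covariance thus loses mass under the dynamics, and cannot be invariant.
\end{proof}

\subsection{Proof of Proposition \ref{global}}\label{p:fix}

\begin{proof}
The coefficient matrices of \eqref{fix} are locally Lipschitz on the set of laws with invertible position covariance, so there is a unique local solution. By It\^o's formula, the added drift cancels the last term of \eqref{work}. Hence $\frac{\dd}{\dd t}\E\mathcal H\le\gamma N$, and $\E[p\cdot\cC^{-1}p]$ grows at most linearly in time. For every $e\in\R^N$, the Cauchy-Schwarz inequality gives
\[
|e\cdot\dot\cC e|=2\,|\operatorname{Cov}(e\cdot q,e\cdot p)|\le2\,(e\cdot\cC e)\bigl(\E[p\cdot\cC^{-1}p]\bigr)^{1/2}\,.
\]
So $\cC$ and $\cC^{-1}$ are bounded on bounded time intervals. The same then holds for $\E|p|^2$ and $\E|q|^2$, and the solution is global.
\end{proof}

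\end{document}
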